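\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\sg}{\bar{\sigma}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\title{\LARGE \bf Convergence of Gradient-Free Nash Equilibrium Seeking in $N$-Coalition Games via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Pang and Hu for gradient-free Nash equilibrium seeking in $N$-coalition games. Their algorithm combines Gaussian smoothing with gradient tracking, and their analysis rests on a linear system of three coupled mean-square inequalities. We organize the proof around the size of the gradient estimates instead. In the root-mean-square norm, a bound on this size controls the tracking error, the consensus error and the equilibrium gap one after another, and these give the bound back at the next step. One induction with four short estimates therefore suffices. For step-size $\alpha$, smoothing parameter $\mu$ and monotonicity constant $\chi$, it yields the explicit rate $1-\chi\alpha$ and a mean-square residual $\cO(\alpha)+\cO(\mu^2)$, on a range of step-sizes that contains the original one.
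\end{abstract}

\section{Introduction}
Many networked decision problems involve cooperation and competition at once. In an $N$-coalition game, the members of a coalition share one objective, each of them knows only a part of it, and the coalitions compete with one another. Pang and Hu \cite{PH} proposed a discrete-time algorithm that seeks the Nash equilibrium (NE) of such a game from cost values alone. Their main theorem states that, for a strongly monotone game and a small constant step-size, the actions approach a neighborhood of the NE geometrically.

This paper proves that theorem by a simpler argument. If the gradient estimates were known to be bounded, the three errors of the algorithm could be estimated in sequence, with no coupling between them. No such bound is assumed. However, a bound that decays slowly to a positive constant reproduces itself from one step to the next, so it can serve as an induction hypothesis.

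\textbf{Related Work}.
Coalition games were treated in continuous time in \cite{Ye2018,Ye2020}, and by discrete-time gradient tracking with exact gradients in \cite{Meng,Zimmermann}. For the gradient-free algorithm considered here, the proofs we know of are those in \cite{PH} and in its extension to uncoordinated step-sizes \cite{PH2}. Like the analysis of stochastic gradient tracking in \cite{Pu}, they derive a $3\times3$ system of mean-square inequalities. In \cite{PH}, the system is assembled through five lemmas, its spectral radius gives the rate, and a matrix inverse gives the residual errors.

For distributed minimization, the works in \cite{Koloskova,AY} merged the consensus and tracking errors into one vector. The most compact analyses of this kind that we know are \cite{Alghunaim} and \cite[Thm.~1]{ACS}. They center and rescale the tracker, separate the noise from the drift, and combine two coupled recursions into a Lyapunov function. A convolution formula in \cite{ACS} further sharpens the dependence on the network, which is not our aim. These results assume a common objective and noise of uniformly bounded variance, and neither is available here.

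Our argument draws on older ideas. Deducing consensus from bounded gradients is classical \cite{NO}, and unsquared estimates for the two network errors are standard in deterministic gradient tracking \cite{Qu}. The closest argument is the small-gain proof of Nedi\'c, Olshevsky and Shi \cite{NOS}, which passes a geometric bound around a cycle of deterministic error sequences. We use such a cycle for root-mean-square errors, and add a constant to the bound to absorb the noise. The gradient estimator, and the method of bounding its moments, come from \cite{Nesterov}.

\textbf{Contributions}.
1). We give a self-contained convergence proof that needs no change of variables, Lyapunov function, Young's inequality or matrix inversion. The two network estimates are triangle inequalities and involve no conditioning.
2). The proof gives explicit bounds at every step (Theorem~\ref{thm:explicit}), and its step-size threshold exceeds that of \cite{PH} by a factor of at least $\sqrt{n/N}$, where $n$ is the number of players.
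3). We recover \cite[Thm.~1]{PH} with its original constants (Theorem~\ref{thm:PH}). The matrix of \cite{PH} appears only in this last step, because the statement refers to it.

\textbf{Notations}.
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, $\rho(\cdot)$ for the spectral radius, and $\mathbf{1}_m$ for the all-ones vector in $\R^m$. Vector inequalities are entrywise. For a random vector or scalar $X$, let
\[
\rms{X}\triangleq(\E[\|X\|^2])^{1/2}.
\]
This norm obeys the triangle inequality however the summands depend on each other. Constants in $\cO(\cdot)$ are independent of time, the initial point and $\alpha$, and are uniform for $\mu$ in any bounded range.

\section{Problem Statement}

\subsection{Game Formulation}
Coalition $i\in\mathcal{I}\triangleq\{1,\ldots,N\}$ has the players $\mathcal{V}^i\triangleq\{1,\ldots,n_i\}$. Put $n\triangleq\sum_in_i$ and $n_s\triangleq\sum_in_i^2$. Player $j\in\mathcal{V}^i$ chooses $x^i_j\in\R$ and has a local cost $f^i_j:\R^n\to\R$. The actions of coalition $i$ form $\x^i\in\R^{n_i}$, and all actions form $\x=(\x^i,\x^{-i})\in\R^n$.

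\begin{Definition}
In the $N$-coalition game $\Gamma$, coalition $i$ controls $\x^i$ and pays $f^i\triangleq\frac1{n_i}\sum_{j}f^i_j$. A point $\x^*$ is an NE if $\x^{i*}$ minimizes $f^i(\cdot,\x^{-i*})$ for every $i$. The game mapping $F:\R^n\to\R^n$ has the blocks $\nabla_{\x^i}f^i$, $i\in\mathcal{I}$.
\end{Definition}

Coalition $i$ communicates over a digraph with a self-loop at each node. Its nonnegative weight matrix $A^i$ has $[A^i]_{jl}>0$ exactly when $j$ receives from $l$. The hypotheses are those of \cite{PH}.

\begin{Assumption}\label{as:graph}
Every coalition has a strongly connected digraph and a doubly stochastic weight matrix.
\end{Assumption}

\begin{Assumption}\label{as:smooth}
Every $f^i_j$ is convex in $\x^i$ and has an $\cL$-Lipschitz gradient on $\R^n$.
\end{Assumption}

\begin{Assumption}\label{as:mono}
There is $\chi>0$ with $\langle F(\x)-F(\x'),\x-\x'\rangle\geq\chi\|\x-\x'\|^2$ for all $\x,\x'\in\R^n$.
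\end{Assumption}

Let $J^i\triangleq\frac1{n_i}\mathbf{1}_{n_i}\mathbf{1}_{n_i}^\top$ and $\sg\triangleq\max_i\|A^i-J^i\|$. The matrix $A^{i\top}A^i$ is positive semidefinite, stochastic and irreducible, so its largest eigenvalue $1$ is simple by the Perron--Frobenius theorem. Since $\|A^i-J^i\|^2=\|A^{i\top}A^i-J^i\|$, this gives the standard fact $\sg<1$.

\subsection{Preliminaries on Gaussian Smoothing}
Let $f^i_{j,\mu}(\x)\triangleq\E[f^i_j(\x+\mu\xi)]$ with $\xi\sim\mathcal{N}(\mathbf{0},I_n)$. The gradient of $f^i_j$ grows at most linearly, so we may differentiate under the expectation.

At step $t$, player $j\in\mathcal{V}^i$ draws $\xi^i_{j,t}\sim\mathcal{N}(\mathbf{0},I_n)$ independently of $\mathcal{F}_t$, the $\sigma$-field of all draws before step $t$. For $\mu>0$ and an $\mathcal{F}_t$-measurable action profile $\x_t$, the player computes
\[
\pi^i_{jk}(\x_t)\triangleq\frac{f^i_j(\x_t+\mu\xi^i_{j,t})-f^i_j(\x_t)}{\mu}[\xi^i_{j,t}]^i_k,\quad k\in\mathcal{V}^i,
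\]
where $[\cdot]^i_k$ is the coordinate in the position of $x^i_k$.

\begin{Lemma}\label{lem:oracle}
Under Assumption~\ref{as:smooth}, if $\rms{\x_t}<\infty$, then
\begin{align*}
\E[\pi^i_{jk}(\x_t)|\mathcal{F}_t]&=\nabla_{x^i_k}f^i_{j,\mu}(\x_t),\\
\rms{\pi^i_{jk}(\x_t)}&\leq\sqrt3\,\rms{\nabla f^i_j(\x_t)}+\tfrac12(n+3)\cL\mu.
\end{align*}
\end{Lemma}
\begin{Proof}
Write $\xi=\xi^i_{j,t}$, $\zeta=[\xi]^i_k$ and $\pi^i_{jk}(\x_t)=h(\xi)\zeta$, where $h$ is the difference quotient. With $\x_t$ fixed, Gaussian integration by parts gives $\E[h\zeta]=\E[\partial h/\partial\zeta]$, which is the first claim. Next, Assumption~\ref{as:smooth} implies
\[
|h(\xi)-\langle\nabla f^i_j(\x_t),\xi\rangle|\leq\tfrac12\cL\mu\|\xi\|^2.
\]
The second claim follows from the triangle inequality, since $\xi$ is independent of $\x_t$ and, for $a\in\R^n$,
\begin{align*}
\E[\langle a,\xi\rangle^2\zeta^2]&=\|a\|^2+2([a]^i_k)^2\leq3\|a\|^2,\\
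\E[\|\xi\|^4\zeta^2]&=\tfrac1n\E[\|\xi\|^6]=(n+2)(n+4),
\end{align*}
where the last product is less than $(n+3)^2$.
\end{Proof}

\subsection{Gaussian-Smoothed Game Formulation}
Replacing each $f^i_j$ by $f^i_{j,\mu}$ defines a game $\Gamma_\mu$ with the mapping $F_\mu(\x)=\E[F(\x+\mu\xi)]$. In particular, $\Gamma_0=\Gamma$.

\begin{Lemma}\label{lem:game}
Under Assumptions~\ref{as:smooth} and \ref{as:mono}, for every $\mu\geq0$, the mapping $F_\mu$ is $\chi$-strongly monotone and $\sqrt N\cL$-Lipschitz, so that $\chi\leq\sqrt N\cL$. It has a unique zero $\x^*_\mu$, which is the unique NE of $\Gamma_\mu$. With $\x^*=\x^*_0$,
\[
\|\x^*_\mu-\x^*\|\leq\sqrt{Nn}\,\cL\mu/\chi.
\]
\end{Lemma}
\begin{Proof}
Each of the $N$ blocks of $F$ is $\cL$-Lipschitz, so $F$ is $\sqrt N\cL$-Lipschitz. Averaging translates preserves this property and strong monotonicity. Hence $\x\mapsto\x-\frac{\chi}{N\cL^2}F_\mu(\x)$ multiplies squared distances by at most $1-\frac{\chi^2}{N\cL^2}$, and its fixed point is the only zero of $F_\mu$. Each smoothed coalition cost is convex in the coalition's own action, so the NEs are the zeros of $F_\mu$. Finally, strong monotonicity gives
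\[
\chi\|\x^*_\mu-\x^*\|\leq\|F_\mu(\x^*)\|=\|\E[F(\x^*+\mu\xi)-F(\x^*)]\|,
\]
and the right side is at most $\sqrt N\cL\mu\,\E\|\xi\|\leq\sqrt{Nn}\,\cL\mu$.
\end{Proof}

\section{Nash Equilibrium Seeking Strategy in $N$-Coalition Games}
We recall the algorithm of \cite{PH}. For each $k\in\mathcal{V}^i$, player $j\in\mathcal{V}^i$ keeps an auxiliary action $y^i_{jk,t}$ and a gradient tracker $\phi^i_{jk,t}$. Starting from any real numbers $x^i_{j,0}$, $y^i_{jk,0}$ and from $\phi^i_{jk,0}=\pi^i_{jk}(\x_0)$, the players iterate
\begin{subequations}\label{eq:alg}
\begin{align}
y^i_{jk,t+1}&=\sum_{l}[A^i]_{jl}y^i_{lk,t}-\alpha\phi^i_{jk,t},\\
x^i_{j,t+1}&=y^i_{jj,t+1},\label{eq:algx}\\
\phi^i_{jk,t+1}&=\sum_{l}[A^i]_{jl}\phi^i_{lk,t}+\pi^i_{jk}(\x_{t+1})-\pi^i_{jk}(\x_t).
\end{align}
\end{subequations}
The variables $x^i_{j,t}$ and $y^i_{jk,t}$ are $\mathcal{F}_t$-measurable. By Lemma~\ref{lem:oracle}, each step preserves finiteness of all second moments.

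\section{Convergence Analysis}
Stack the $n$ blocks $\y^i_{k,t}\triangleq[y^i_{1k,t},\ldots,y^i_{n_ik,t}]^\top$ into $\y_t\in\R^{n_s}$, and form $\bm\phi_t$ and $\bm\pi_t$ in the same way from $\phi^i_{jk,t}$ and $\pi^i_{jk}(\x_t)$. Let $A$ and $P$ be the block diagonal matrices that act on block $(i,k)$ as $A^i$ and $I_{n_i}-J^i$, respectively. Then
\begin{equation}\label{eq:compact}
\y_{t+1}=A\y_t-\alpha\bm\phi_t,\quad
\bm\phi_{t+1}=A\bm\phi_t+\bm\pi_{t+1}-\bm\pi_t.
\end{equation}
For $\mathbf{z}\in\R^{n_s}$, let $\bar{\mathbf{z}}\in\R^n$ list the means of its blocks. Double stochasticity shows that $A$ preserves these means and that $(I_{n_i}-J^i)A^i=(A^i-J^i)(I_{n_i}-J^i)$. As $P$ is an orthogonal projection, we have
\begin{equation}\label{eq:mix}
\|PA\mathbf{z}\|\leq\sg\|P\mathbf{z}\|,\qquad\|P\mathbf{z}\|\leq\|\mathbf{z}\|.
\end{equation}

We follow the size $g_t$ of the gradient estimates, the tracking error $p_t$, the consensus error $d_t$ and the equilibrium gap $e_t$:
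\begin{align*}
g_t&\triangleq\max_{i,j,k}\rms{\pi^i_{jk}(\x_t)},&p_t&\triangleq\rms{P\bm\phi_t},\\
d_t&\triangleq\max\{\rms{P\y_t},\rms{\x_t-\bar\y_t}\},&e_t&\triangleq\rms{\bar\y_t-\x^*_\mu}.
\end{align*}
For $t\geq1$, \eqref{eq:algx} makes $\x_t-\bar\y_t$ a subvector of $P\y_t$, so $d_t=\rms{P\y_t}$. The maximum is needed only because $\x_0$ is arbitrary. Sec.~\ref{sec:aux} gives one inequality for each quantity, and Sec.~\ref{sec:main} carries out the induction.

\subsection{Auxiliary Results}\label{sec:aux}
Define
\[
b\triangleq\sqrt3\max_{i,j}\|\nabla f^i_j(\x^*_\mu)\|+\tfrac12(n+3)\cL\mu,
\]
which is $\cO(1)$ by Lemma~\ref{lem:game}.

\begin{Lemma}\label{lem:four}
Under Assumptions~\ref{as:graph}--\ref{as:mono}, $p_0\leq\sqrt{n_s}\,g_0$ and, for $t\geq0$,
\begin{subequations}
\begin{align}
g_t&\leq\sqrt3\cL(d_t+e_t)+b,\label{eq:g}\\
p_{t+1}&\leq\sg p_t+\sqrt{n_s}(g_t+g_{t+1}),\label{eq:p}\\
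d_{t+1}&\leq\sg d_t+\alpha p_t,\label{eq:d}\\
e_{t+1}^2&\leq(1-2\chi\alpha)e_t^2+2\alpha\sqrt N\cL d_te_t+n\alpha^2g_t^2.\label{eq:e}
\end{align}
\end{subequations}
\end{Lemma}
\begin{Proof}
Lemma~\ref{lem:oracle}, Assumption~\ref{as:smooth} and $\rms{\x_t-\x^*_\mu}\leq d_t+e_t$ give \eqref{eq:g}. Counting entries gives $\rms{\bm\pi_t}\leq\sqrt{n_s}\,g_t$, which covers $p_0$, and $\rms{\bar{\bm\pi}_t}\leq\sqrt n\,g_t$. For \eqref{eq:p} and \eqref{eq:d}, apply $P$ to \eqref{eq:compact} and use \eqref{eq:mix} with the triangle inequality.

By \eqref{eq:compact}, $\bar{\bm\phi}_t-\bar{\bm\pi}_t$ keeps its initial value $\mathbf{0}$, so $\bar\y_{t+1}=\bar\y_t-\alpha\bar{\bm\pi}_t$. Since $\E[\bar{\bm\pi}_t|\mathcal{F}_t]=F_\mu(\x_t)$ by Lemma~\ref{lem:oracle}, expanding the square gives
\[
e_{t+1}^2\leq e_t^2-2\alpha\E\langle\bar\y_t-\x^*_\mu,F_\mu(\x_t)\rangle+n\alpha^2g_t^2.
\]
Write $F_\mu(\x_t)=F_\mu(\bar\y_t)+[F_\mu(\x_t)-F_\mu(\bar\y_t)]$. By Lemma~\ref{lem:game} and the Cauchy--Schwarz inequality, the expectation is at least $\chi e_t^2-\sqrt N\cL d_te_t$. This proves \eqref{eq:e}.
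\end{Proof}

\subsection{Main Results}\label{sec:main}
Let $q\triangleq1-\chi\alpha$, and define in turn
\[
c_p\triangleq\frac{2\sqrt{n_s}}{q-\sg},\quad
c_d\triangleq\frac{\alpha c_p}{q-\sg},\quad
c_e\triangleq\frac{2\sqrt N\cL c_d}{\chi}+\sqrt{\frac{n\alpha}{\chi}}.
\]
These are the factors by which \eqref{eq:p}--\eqref{eq:e} turn a bound on $g_t$ into bounds on $p_t$, $d_t$ and $e_t$. The last two vanish with $\alpha$, and this is why \eqref{eq:g} returns the bound on $g_t$.

\begin{Theorem}\label{thm:explicit}
Let Assumptions~\ref{as:graph}--\ref{as:mono} hold, and run \eqref{eq:alg} with
\begin{equation}\label{eq:step}
0<\alpha\leq\frac{\chi}{\cL^2}\min\bigg\{\frac1{64n},\frac{(1-\sg)^2}{18\sqrt{Nn_s}}\bigg\}.
\end{equation}
Put $C\triangleq\max\{d_0/c_d,e_0/c_e\}$ and $R_t\triangleq(C^2q^t+64b^2)^{1/2}$. Then, for all $t\geq0$,
\begin{equation}\label{eq:claim}
d_t\leq c_dR_t,\quad e_t\leq c_eR_t,\quad g_t\leq R_t,\quad p_t\leq c_pR_t.
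\end{equation}
Moreover, $c_p=\cO(1)$, $c_d=\cO(\alpha)$, $c_e=\cO(\sqrt\alpha)$, and
\begin{equation}\label{eq:final}
\limsup_{t\to\infty}\E[\|\x_t-\x^*\|^2]\leq\cO(\alpha)+\cO(\mu^2).
\end{equation}
\end{Theorem}
\begin{Proof}
Since $\chi^2\leq N\cL^2$ and $N\leq n_s$, \eqref{eq:step} gives $\chi\alpha\leq(1-\sg)/18$. Thus $1-2\chi\alpha>0$ and $q-\sg\geq\frac{17}{18}(1-\sg)$. As $(\frac{17}{18})^2\geq\frac89$, we get
\[
c_d\leq\frac{9\sqrt{n_s}\,\alpha}{4(1-\sg)^2}\leq\frac{\chi}{8\sqrt N\cL^2}.
\]
The orders of $c_p$, $c_d$ and $c_e$ follow, and so do $\cL c_d\leq\frac18$ and $\cL c_e\leq\frac14+\frac18$. Consequently, whenever the first two bounds in \eqref{eq:claim} hold, \eqref{eq:g} and $b\leq R_t/8$ give the third:
\begin{equation}\label{eq:close}
g_t\leq\big(\tfrac{\sqrt3}{2}+\tfrac18\big)R_t\leq R_t.
\end{equation}

At $t=0$, the first two bounds hold by the choice of $C$. Hence $g_0\leq R_0$ and $p_0\leq\sqrt{n_s}R_0\leq c_pR_0$.

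Now assume \eqref{eq:claim} at step $t$. By definition, $qR_t\leq\sqrt qR_t\leq R_{t+1}\leq R_t$. Also, multiplying the definition of $c_e$ by $\chi c_e$ and using $c_e\geq\sqrt{n\alpha/\chi}$ shows that $2\sqrt N\cL c_dc_e+n\alpha\leq\chi c_e^2$. We apply \eqref{eq:d}, \eqref{eq:e}, \eqref{eq:close} and \eqref{eq:p}, in this order:
\begin{align*}
d_{t+1}&\leq(\sg c_d+\alpha c_p)R_t=qc_dR_t\leq c_dR_{t+1},\\
e_{t+1}^2&\leq(1-2\chi\alpha+\chi\alpha)c_e^2R_t^2=qc_e^2R_t^2\leq c_e^2R_{t+1}^2,\\
g_{t+1}&\leq R_{t+1},\\
p_{t+1}&\leq(\sg c_p+2\sqrt{n_s})R_t=qc_pR_t\leq c_pR_{t+1}.
\end{align*}
This proves \eqref{eq:claim}. Finally, Lemma~\ref{lem:game} gives
\[
\rms{\x_t-\x^*}\leq(c_d+c_e)R_t+\sqrt{Nn}\,\cL\mu/\chi,
\]
and \eqref{eq:final} follows because $R_t\to8b$.
\end{Proof}

The analysis of the algorithm is now complete, and it remains to compare constants with \cite{PH}. The theorem there concerns the total consensus error, the equilibrium gap and the total tracking error,
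\[
\Psi_t\triangleq\big[\E\|P\y_t\|^2,\ \E\|\bar\y_t-\x^*_\mu\|^2,\ \E\|P\bm\phi_t\|^2\big]^\top,
\]
where $\|P\y_t\|^2=\sum_{i,k}\|\y^i_{k,t}-\mathbf{1}_{n_i}\bar y^i_{k,t}\|^2$, and likewise for $\bm\phi_t$. Its rate is stated through the matrix
\[
\mathbf{M}_\alpha\triangleq\left[\begin{smallmatrix}
1-k_1+k_2\alpha^2&k_2\alpha^2&k_3\alpha^2\\
k_4\alpha+k_5\alpha^2&1-k_6\alpha+k_5\alpha^2&0\\
k_7+k_8\alpha+k_9\alpha^2&k_{10}+k_9\alpha^2&1-k_1+k_{11}\alpha^2
\end{smallmatrix}\right].
\]
With $\varsigma\triangleq\frac{1+\sg^2}{1-\sg^2}$ and $n_c\triangleq\sum_in_i^3$, the constants are
\begin{align*}
k_1&=(1-\sg^2)/2,&k_2&=24(n+4)n_c\varsigma\cL^2,\\
k_3&=2\varsigma,&k_4&=\cL^2/\chi,\\
k_5&=12n(n+4)\cL^2,&k_6&=\chi,\\
k_7&=(3+\sg^2)k_{10}/4,&k_8&=k_4k_{10}/2,\\
k_9&=(k_2+k_5)k_{10}/2,&k_{10}&=48(n+4)n_s\varsigma\cL^2,
\end{align*}
and $k_{11}=\varsigma k_{10}$. In terms of $u\triangleq k_6+2k_4$ and $v\triangleq2k_4k_{10}+k_6k_7+k_6k_8$, the three positive step-size thresholds of \cite{PH} are given by
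\begin{gather*}
\alpha_1^2=\frac{k_1^2k_6}{k_1k_2u+2k_3v},\qquad\alpha_2=\frac{k_4k_6}{k_5u},\\
\alpha_3^2=\frac{k_1v}{k_1k_9u+2k_{11}v}.
\end{gather*}
As in the proof of \cite[Thm.~1]{PH} and in \cite[Remark~2]{PH}, geometric convergence means convergence to a neighborhood of zero, that is, a bound by a geometric term plus a constant residual. We write this out in the statement.

\begin{Theorem}\label{thm:PH}
(Pang and Hu \cite[Thm.~1]{PH}) Let Assumptions~\ref{as:graph}--\ref{as:mono} hold, and run \eqref{eq:alg} with
\[
0<\alpha<\min\{\alpha_1,\alpha_2,\alpha_3,1/k_6,1\}.
\]
Then $\rho(\mathbf{M}_\alpha)<1$ and, for some $K$ independent of $t$,
\[
\sup_{\ell\geq t}\Psi_\ell\leq K\rho(\mathbf{M}_\alpha)^t\mathbf{1}_3+[\cO(\alpha^2),\cO(\alpha),\cO(1)]^\top.
\]
In particular, the first two entries of $\limsup_{t\to\infty}\Psi_t$ are $\cO(\alpha^2)$ and $\cO(\alpha)$. Furthermore,
\[
\limsup_{t\to\infty}\E[\|\x_t-\x^*\|^2]\leq\cO(\alpha)+\cO(\mu).
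\]
\end{Theorem}
\begin{Proof}
We have $u\geq2k_4$ and $v\geq2k_4k_{10}$. Also $k_1/\varsigma\leq(1-\sg)^2$, because $(1+\sg)^2\leq2(1+\sg^2)$. Therefore
\begin{equation}\label{eq:compare}
\alpha_2\leq\frac{\chi}{24n(n+4)\cL^2},\quad
\alpha_1\leq\frac{\chi(1-\sg)^2}{\sqrt{384(n+4)n_s}\,\cL^2}.
\end{equation}
Since $24(n+4)>64$ and $384(n+4)>18^2N$, condition \eqref{eq:step} holds. Theorem~\ref{thm:explicit} then gives the last assertion, as well as
\[
\sup_{\ell\geq t}\Psi_\ell\leq(C^2q^t+64b^2)\,[c_d^2,c_e^2,c_p^2]^\top.
\]

It remains to check that $q\leq\rho(\mathbf{M}_\alpha)<1$. The matrix is nonnegative, so $[\mathbf{M}_\alpha^t]_{22}\geq([\mathbf{M}_\alpha]_{22})^t\geq q^t$ for all $t$, which gives the lower bound. For the upper bound, take $\bm\theta\triangleq[k_6,2k_4,2v/k_1]^\top$, a multiple of the test vector used in \cite{PH}. Direct multiplication gives
\[
\bm\theta-\mathbf{M}_\alpha\bm\theta=
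\begin{bmatrix}
k_1k_6(1-\alpha^2/\alpha_1^2)\\
k_4k_6\alpha(1-\alpha/\alpha_2)\\
v(1-\alpha^2/\alpha_3^2)+k_6k_8(1-\alpha)
\end{bmatrix}>\mathbf{0}.
\]
Thus $\mathbf{M}_\alpha$ is a strict contraction for the norm $\max_m|z_m|/\theta_m$ on $\R^3$, and $\rho(\mathbf{M}_\alpha)<1$.
\end{Proof}

\begin{Remark}
By \eqref{eq:compare} and $n+4\geq4\sqrt n$, the threshold in \eqref{eq:step} is at least $\sqrt{n/N}$ times that of Theorem~\ref{thm:PH}. The constants $C$ and $K$ depend on the initial point and on $\alpha$, but they affect only the transient. If the players start in agreement, so that $d_0=0$, then \eqref{eq:claim} gives $e_t^2\leq(1-\chi\alpha)^te_0^2+64b^2c_e^2$.
\end{Remark}

\begin{Remark}
The value $k_4=\cL^2/\chi$ in \cite[Lemma~6]{PH} corresponds to an $\cL$-Lipschitz game mapping, which Assumption~\ref{as:smooth} does not guarantee. For instance, $n_i=1$ and $f^i(\x)=x^i_1\sum_lx^l_1$ satisfy the assumptions with $\cL=\sqrt N+1$, while $F$ has Lipschitz constant $N+1$. The later analysis in \cite{PH2} includes a dimension factor at this point. Our proof uses the constant $\sqrt N\cL$ and no recursion involving $\mathbf{M}_\alpha$, so it confirms the theorem of \cite{PH} with the constants as printed.
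\end{Remark}

\section{Conclusions}
We have reproved the convergence theorem of Pang and Hu for gradient-free NE seeking in $N$-coalition games. A slowly decaying bound on the gradient estimates controls the tracking error, the consensus error and the equilibrium gap with factors of order $1$, $\alpha$ and $\sqrt\alpha$. Only the last two errors feed back into the estimates, so the bound holds by induction for small $\alpha$. This gives the mean-square rate $1-\chi\alpha$ and the residual $\cO(\alpha)+\cO(\mu^2)$ for every step-size allowed by the original theorem, and on the larger range \eqref{eq:step}.

\end{document}
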